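# Combining diagnostic tests measured on unknown scales, with efficient estimation of the optimal ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratio methods for combining biomarkers require the analyst to specify the scale on which each marker enters the combination. We remove this requirement. The density ratio is modelled as an unknown monotone function of a sum of unknown monotone transformations of the markers, and none of these functions needs to be smooth or even continuous. We construct an estimator of the optimal receiver operating characteristic (ROC) curve that uses only ranks. For any fixed number of markers it converges at the root-$n$ rate, with no logarithmic factor, uniformly under a moment bound and a bounded-density condition. When the density ratio is continuously distributed, the estimated curve and its area (AUC) have the same Gaussian limits as those of an oracle who knows the optimal combination, and they are semiparametrically efficient. We also show that unpenalized fitting has a first-order bias, and that root-$n$ estimation is impossible for three or more markers if additivity is dropped.

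**Keywords:** Biomarker combination; Density ratio model; Oracle efficiency; ROC curve; Shape constraints.

## 1 Introduction

A panel of biomarkers is useful only if some combination of its members separates diseased from healthy subjects. The main quantity to be learned about a panel is therefore the best ROC curve that any combination can reach. By the Neyman–Pearson lemma, this is the ROC curve of the density ratio $f/g$ of the two populations (McIntosh and Pepe, 2002).

Models for this ratio have become steadily weaker. Su and Liu (1993) assumed normality, and Qin and Zhang (2010) assumed an exponential tilt. Chen et al. (2016) introduced the model
$$
f(x)/g(x)=\phi\{\beta^\tau\xi(x)\}, \tag{1}
$$
with $\phi$ unknown and nondecreasing and $\xi$ known. Zheng, Li and Yu (2026) fitted (1) by maximum smoothed likelihood, aiming to gain efficiency from smoothness. Their error bounds for the ROC curve and the AUC are at best $O_p(n^{-1/3})$.

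Knowledge of $\xi$ is a substantial assumption. In the simulation designs of Zheng et al., model (1) holds because certain markers enter through their logarithms, whereas their data analysis uses raw concentrations. The optimal ROC curve is unchanged when a marker is monotonically rescaled, but model (1) is not. This suggests the model
$$
f(x)/g(x)=\phi\{\xi_1(x_1)+\cdots+\xi_d(x_d)\}, \tag{2}
$$
in which all of $\phi,\xi_1,\ldots,\xi_d$ are unknown and monotone.

Related models have been studied under further assumptions. Lin and Jeon (2003) allowed unknown transformations to joint normality. Horowitz and Mammen (2007) obtained regression rates for additive models with an unknown link when all functions have at least two derivatives, and Baraud and Birgé (2014) treated Hölder links. Chen and Samworth (2016) proved consistency for shape-constrained additive models with a known link.

Root-$n$ ROC inference is available for parametric scores (Hsu and Lieli, 2021). Feng et al. (2026) estimate the volume under the ROC surface efficiently, given a sufficiently accurate first-stage estimator. For Donsker classes of rules, empirical optimization loses only $o_p(n^{-1/2})$ (Luedtke and Chambaz, 2017). These results do not cover (2). Already for $d=2$ its level sets include the regions above arbitrary decreasing curves, which do not form a Donsker class (Dudley, 1999).

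In this paper we show that the $d+1$ unknown functions in (2) have no first-order cost. The optimal ROC curve and AUC can be estimated from ranks as accurately as if the optimal combination were given, and no smoothness is needed. The construction has two main ingredients. First, each individual monotone function can be described with asymptotically fewer bits than the entropy of the whole class requires. Second, a sequential comparison of rules adapts to the steepness of $\phi$ without losing a logarithm.

Section 2 sets out the model and the candidate rules, and Section 3 gives the fitting procedure. Section 4 studies the fitted rules. Section 5 contains the main theorem, on the ROC curve and the AUC. Section 6 gives lower bounds, and Section 7 is a discussion. The conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

## 2 Model and Candidate Rules

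Let $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ be independent samples in $\mathbb R^d$ from the diseased and healthy populations. Put $N=n+m$, and treat $\lambda=n/N\in(0,1)$ as a constant. Let $\mu=F+G$ and $\theta=dF/d\mu$. Model (2) becomes
$$
\theta(x)=\vartheta\{S(x)\},\qquad S(x)=\sum_{j=1}^d\xi_j(x_j), \tag{3}
$$
where $\vartheta:\mathbb R\to[0,1]$ and the $\xi_j$ are nondecreasing. These functions need not be identifiable, since our targets depend only on $(F,G)$. Replacing $x$ by $(x,-x)$ allows each $\xi_j$ to be a difference of two nondecreasing functions. Unknown directions of effect and U-shaped markers are therefore covered.

A *rule* is a set $A$ of test results that are called positive. For $t\in[0,1]$, its utility is
$$
V_t(A)=(1-t)F(A)-tG(A)=\int_A(\theta-t)\,d\mu .
$$
The best rule is $A_t=\{\theta>t\}$. Write $V(t)=V_t(A_t)$, and define the regret
$$
R_t(A)=V(t)-V_t(A)=\int_{A\triangle A_t}|\theta-t|\,d\mu .
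$$
The function $V$ and the optimal ROC curve determine each other:
$$
V(t)=\max_{0\le s\le1}\{(1-t)\mathrm{ROC}_0(s)-ts\},\qquad
\mathrm{ROC}_0(s)=\inf_{0\le t<1}\frac{V(t)+ts}{1-t}. \tag{4}
$$
The optimal Youden index is $2V(1/2)$, and $\mathrm{AUC}_0=\int_0^1\mathrm{ROC}_0(s)\,ds$.

Our candidate rules assign integer points to each marker and threshold the total. The point functions come from the following nets. Let $\mathcal H$ be the set of nondecreasing functions $\zeta$ on $(0,1)$ with $\|\zeta\|_2\le3$, and let $\mathcal H_\epsilon$ consist of those with values in $\epsilon\mathbb Z$. Let $\nu_\zeta$ be the law of $\zeta(U)$ for uniform $U$. Write $\|\nu\|_*=\int(1+z^2)\,d|\nu|(z)$, and let "dist" denote distance in $L_1(0,1)$.

**Lemma 1.** *For integers $i\ge1$ and $b\ge0$ there are finite sets $\mathcal N_{i,b}\subset\mathcal H_{2^{-b}}$ and $\mathcal N_i\subset\mathcal H$, each of log-cardinality at most $C2^i$ for an absolute constant $C$, such that:*

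*(a) $\mathrm{dist}(\zeta,\mathcal N_{i,b})\le2^{-i}2^{(b-i)/3}$ for all $\zeta\in\mathcal H_{2^{-b}}$;*

*(b) $\mathrm{dist}(\zeta,\mathcal N_i)\le2^{-i}$ for all $\zeta\in\mathcal H$;*

*(c) for each fixed $\zeta\in\mathcal H$, we have $2^i\,\mathrm{dist}(\zeta',\mathcal N_i)\to0$ as $i\to\infty$ and $\|\nu_{\zeta'}-\nu_\zeta\|_*\to0$ with $\zeta'\in\mathcal H$.*

Part (c) is the source of efficiency. It is an instance of the "$o$-effect" of approximation theory (Petrushev and Popov, 1987). Brown, Low and Zhao (1997) studied the corresponding effect in function estimation.

To put the markers on a rank scale, set aside a pilot sample of $n_0=\lceil N^{19/20}\rceil$ subjects from each group. Cut the $j$th axis into $k=\lceil N^{9/10}\rceil$ cells at the pooled pilot quantiles of orders $l/k$. Put $u_j(x_j)=(l-1/2)/k$ on the $l$th cell.

Let $\mathcal P_i$ consist of the integer-valued functions
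$$
2^b\zeta\quad(\zeta\in\mathcal N_{i,b})\qquad\text{and}\qquad
\lfloor2^b\zeta+l2^{-i}\rfloor\quad(\zeta\in\mathcal N_i,\ 0\le l<2^i),
$$
for $0\le b\le2i$. Put $\mathcal D_0=\{\emptyset,\mathbb R^d\}$. Form $\mathcal D_i$ by adding to $\mathcal D_{i-1}$ all rules
$$
\Big\{x:\sum_jp_j(u_j(x_j))>v\Big\},\qquad p_j\in\mathcal P_i,\quad v\in\mathbb Z,\quad|v|\le16^i .
$$
Then $\log|\mathcal D_i|\le Cd2^i$.

## 3 Fitting Procedure

Let $F_n$ and $G_m$ be the empirical distributions of the non-pilot observations. Put
$$
\hat V_t(A)=(1-t)F_n(A)-tG_m(A),\qquad \hat\rho(A,B)=(F_n+G_m)(A\triangle B).
$$
Let $T=\lfloor\log_2N\rfloor$ and $a_i=\kappa2^i/N$, where $\kappa$ is a sufficiently large constant depending only on $d$ and $\lambda$. For each $t$ we proceed as follows.

- **Step 1.** Define the cost of replacing $A$ by $B$ at level $i$ as
$$c_i(A,B)=\{a_i\hat\rho(A,B)\}^{1/2}+a_iI(A\ne B).$$
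- **Step 2.** Call $\mathbf B=(B_1,\ldots,B_T)$ a *chain* if $B_i\in\mathcal D_i$ for all $i$. Set
$$\gamma_r(\mathbf B)=\sum_{i=r+1}^Tc_i(B_{i-1},B_i),\qquad M_r(\mathbf B)=\hat V_t(B_T)-14\gamma_r(\mathbf B).$$
- **Step 3.** Start from $\mathbf A^0=(\emptyset,\ldots,\emptyset)$. For $r=1,\ldots,T$, let
$$\mathbf A^r=\arg\max_{\mathbf B}\{M_r(\mathbf B)-2c_r(A_r^{r-1},B_r)\},$$
with ties broken in a fixed order. Return $\hat A_t=A^T_T$.

Thus a more complex rule is adopted only when its gain clearly exceeds the noise incurred in moving to it. The procedure uses the data only through the ranks within each marker.

As in Huang and Sanda (2022), the fitted combination depends on the operating point. If a single risk score is wanted, let $\mathcal G_i$ be the set of functions
$$
h(x)=\frac1M\sum_{l=1}^MI\Big\{\sum_j\tilde\zeta_j(u_j(x_j))>v_l\Big\},
$$
where $M=\lceil2^{2i/3}\rceil$, $\tilde\zeta_j\in\mathcal N_i$, and $v_l\in(4^{-i}\mathbb Z\cap[-2^i,2^i])\cup\{\pm\infty\}$. Let $\hat\theta$ minimize $\int(1-h)^2dF_n+\int h^2dG_m+a_i$ over $i\le T$ and $h\in\mathcal G_i$.

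## 4 Asymptotic Properties

Let $\mathcal M(L)$ be the set of pairs $(F,G)$ that satisfy (3) and Conditions 1–3 in the Appendix. From now on, $C$ and $c$ denote positive constants depending only on $d$, $\lambda$ and $L$, unless stated otherwise, and $N$ is sufficiently large. Define
$$
Z(A)=\big(F_n(A)-F(A),\ G_m(A)-G(A)\big),\qquad Z_t(A)=\hat V_t(A)-V_t(A),
$$
and let $\|\cdot\|$ be the maximum norm on $\mathbb R^2$.

**Theorem 1.**

*(a) Uniformly over $\mathcal M(L)$,*
$$E\sup_{0\le t\le1}\{R_t(\hat A_t)+\|Z(\hat A_t)\|\}\le CN^{-1/2}.$$

*(b) For every $(F,G)\in\mathcal M(L)$ that satisfies Condition 4,*
$$\sup_{0\le t\le1}\{R_t(\hat A_t)+\|Z(\hat A_t)-Z(A_t)\|\}=o_p(N^{-1/2}).$$

By part (b), the fitted rules lose a negligible amount of utility. Evaluating them on the data used to fit them also causes no first-order optimism.

**Theorem 2.** *Uniformly over $\mathcal M(L)$, we have $E\int(\hat\theta-\theta)^2d\mu\le CN^{-1/2}$. For each fixed member of $\mathcal M(L)$, this expectation is $o(N^{-1/2})$. If also $\theta$ has a bounded density under $\mu$, then the population AUC of the score $\hat\theta$ is $\mathrm{AUC}_0-o_p(N^{-1/2})$.*

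## 5 Estimation of the ROC Curve and AUC

Let $\widehat{\mathrm{ROC}}$ be the least concave majorant of the points $(G_m(\hat A_t),F_n(\hat A_t))$, $t\in[0,1]$, together with $(0,0)$ and $(1,1)$. Let $\widehat{\mathrm{AUC}}$ be its integral, and let $\hat V$ correspond to it through (4).

The norm $\delta=\|\hat V-V\|_\infty$ controls the whole curve. Indeed, (4) gives
$$
\mathrm{ROC}_0(s-\delta)-\delta\le\widehat{\mathrm{ROC}}(s)\le\mathrm{ROC}_0(s+\delta)+\delta \tag{5}
$$
whenever the arguments lie in $[0,1]$. Our main result is the following.

**Theorem 3.**

*(a) Uniformly over $\mathcal M(L)$,*
$$E\big\{\|\hat V-V\|_\infty+|\widehat{\mathrm{AUC}}-\mathrm{AUC}_0|\big\}\le CN^{-1/2}.$$

*Now fix $(F,G)\in\mathcal M(L)$ satisfying Condition 4.*

*(b) Uniformly in $t\in[0,1]$, $\hat V(t)-V(t)=Z_t(A_t)+o_p(N^{-1/2})$.*

*(c) If $\mathrm{ROC}_0$ is differentiable at each point of $[s_1,s_2]\subset(0,1)$, then in $\ell^\infty[s_1,s_2]$,*
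$$
\sqrt N\{\widehat{\mathrm{ROC}}(s)-\mathrm{ROC}_0(s)\}\rightsquigarrow
\frac{\mathbb B_1\{\mathrm{ROC}_0(s)\}}{\sqrt\lambda}-\frac{\mathrm{ROC}_0'(s)\,\mathbb B_2(s)}{\sqrt{1-\lambda}},
$$
*where $\mathbb B_1$ and $\mathbb B_2$ are independent Brownian bridges.*

*(d) $\sqrt N(\widehat{\mathrm{AUC}}-\mathrm{AUC}_0)$ is asymptotically normal with mean zero and variance*
$$
\Sigma=\frac{\int(1-s)^2\,d\mathrm{ROC}_0(s)-\mathrm{AUC}_0^2}{\lambda}+\frac{\int\mathrm{ROC}_0^2(s)\,ds-\mathrm{AUC}_0^2}{1-\lambda}.
$$

*(e) The estimators in (b)–(d) attain the semiparametric efficiency bounds, even those of the submodel in which $S$ is known.*

**Remark 1.** The limit in (c) is that of the empirical ROC curve of the unobserved score $S$ (Hsieh and Turnbull, 1996), and $\Sigma$ is the Mann–Whitney variance of that score. Substituting $\widehat{\mathrm{ROC}}$ into $\Sigma$ is consistent by (5). The usual single-marker confidence interval is therefore asymptotically valid for the optimal AUC of the panel.

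## 6 Lower Bounds

The next theorem shows that the uniform rates of Section 4 are sharp, that regularization is needed, and that additivity cannot simply be dropped. The infima are over all estimators.

**Theorem 4.**

*(a) Let $d\ge2$ and $L\ge11$. There is a subfamily of $\mathcal M(L)$, satisfying Condition 4 and sharing one link and one optimal ROC curve, over which*
$$\inf_{\tilde A}\sup ER_{1/2}(\tilde A)\ge cN^{-1/2},\qquad\inf_{\tilde\theta}\sup E\int(\tilde\theta-\theta)^2d\mu\ge cN^{-1/2}.$$

*(b) Let $f(x)=x_1+x_2$ and $g=2-f$ on $[0,1]^2$. With the supremum taken over all rules that threshold a sum of nondecreasing functions,*
$$E\sup_A\hat V_{1/2}(A)-V(1/2)\ge cN^{-1/2}.$$

*(c) Let $d\ge3$. Consider all pairs of densities with $f+g=2$ on $[0,1]^d$ and $f/g$ nondecreasing in each coordinate. For every $\varepsilon>0$,*
$$\inf_{\tilde V}\sup E|\tilde V-V(5/8)|\ge c_\varepsilon N^{-1/d-\varepsilon}.$$

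## 7 Discussion

For first-order estimation of the optimal ROC curve, neither smoothness nor knowledge of the marker scales is required. Monotonicity and additivity suffice.

The results have three limitations. The procedure is a finite but very large search, so it establishes what is statistically attainable and does not yet give a practical algorithm. The limit laws hold at each fixed $(F,G)$, and we do not claim that they hold uniformly. Finally, the rules in Theorem 1 vary with the operating point, while the AUC guarantee for the single score in Theorem 2 needs an extra density bound. We do not know whether one fitted score can achieve the regret in Theorem 1(b) at all operating points.

## Appendix: Regularity Conditions

Let $W=(W_1,\ldots,W_d)$ have law $\Psi=\mu/2$.

**Condition 1.** Each $W_j$ has a continuous distribution function.

**Condition 2.** For each $j$, the conditional law of $S(W)$ given $W_j$ has a density bounded by $L$, where $L\ge1$.

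**Condition 3.** $E\xi_j(W_j)^2\le1$ for each $j$.

**Condition 4.** $\theta(W)$ has a continuous distribution function.

**Remark 2.** The bound 1 in Condition 3 only fixes the scale of $S$. Condition 2 excludes scores determined by a single marker. Condition 4 says that the optimal ROC curve has no straight segment. After rescaling $S$, all four conditions hold in both simulation designs of Zheng et al. (2026). They also hold when strictly monotone transformations make the two populations normal with a common nonsingular covariance matrix and at least two nonzero discriminant coefficients.

## Supplementary Material: Proofs

### S.1 Proof of Lemma 1

Let $K_\zeta$ be the distribution function of $\nu_\zeta$, so that $\|\zeta-\zeta'\|_1=\int|K_\zeta-K_{\zeta'}|$. Let $H(\delta,\cdot)$ denote the logarithm of the $L_1$ covering number, with centres in the class.

Take $\epsilon=2^{-b}$ and $\zeta\in\mathcal H_\epsilon$. Split $[0,\infty)$ into the blocks $[0,1)$, indexed by $l=0$, and $[2^{l-1},2^l)$ for $l\ge1$. On block $l$, the function $1-K_\zeta$ is at most $36\cdot4^{-l}$. It is described there by a nonincreasing sequence of length at most $P_l=2^l/\epsilon$.

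Round its values down to multiples of $\delta2^{-3l/2}$. With $Q_l=\lfloor36\cdot2^{-l/2}/\delta\rfloor$, the logarithm of the number of possible results is at most
$$
\log\binom{P_l+Q_l}{Q_l}\le6P_l^{1/4}Q_l^{3/4}\le C2^{-l/8}\epsilon^{-1/4}\delta^{-3/4}.
$$
Here we used $\log\binom{P+Q}{Q}\le P\log(1+Q/P)+Q\log(1+P/Q)$ and $\log(1+x)\le x^a/a$ for $0<a\le1$.

Treat $K_\zeta$ on the negative half-line in the same way. Two functions with the same rounded values are within $2\delta\sum_l2^{-l/2}\le7\delta$ of each other. Hence
$$H(\delta,\mathcal H_\epsilon)\le C\epsilon^{-1/4}\delta^{-3/4},$$
which gives (a). Rounding members of $\mathcal H$ towards zero with $\epsilon\asymp\delta$ gives $H(\delta,\mathcal H)\le C/\delta$. This holds for all $\delta>0$, since the entropy vanishes for $\delta\ge3$.

For (c), note first that if two probability laws are within $\beta$ in $\|\cdot\|_*$, their distribution functions differ by $\beta(K_{h_1}-K_{h_2})$ for some $h_1,h_2\in\mathcal H$. To see this, divide the positive and negative parts of the difference by $\beta$. They have equal mass, so adding the same atom at zero turns both into probability laws with second moment at most one.

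Put $\zeta^\dagger(u)=\zeta(u)+u$. The law $\nu_{\zeta^\dagger}$ has a Lebesgue density, so these laws form a *separable* set under $\|\cdot\|_*$. Choose $\chi_1,\chi_2,\ldots\in\mathcal H$ such that the laws $\nu_{\chi_a^\dagger}$ are dense in this set. Let $\mathcal U_{a,b}$ consist of those $\zeta'\in\mathcal H$ for which some $\zeta\in\mathcal H$ satisfies
$$
\|\nu_{\zeta^\dagger}-\nu_{\chi_a^\dagger}\|_*\le2^{-b},\qquad\|\nu_{\zeta'}-\nu_\zeta\|_*\le2^{-b}.
$$
The preceding observation attaches four functions $h_1,\ldots,h_4\in\mathcal H$ to each such $\zeta'$. Because $\zeta\mapsto\zeta^\dagger$ is an $L_1$ isometry, any two members of $\mathcal U_{a,b}$ satisfy
$$\|\zeta'-\tilde\zeta'\|_1\le2^{-b}\sum_{l=1}^4\|h_l-\tilde h_l\|_1 .$$
Thus $H(\delta,\mathcal U_{a,b})\le C2^{-b}/\delta$.

Let $\mathcal N_i$ be the union of a minimal $2^{-i}$-net of $\mathcal H$ and minimal $2^{-i-b}$-nets of $\mathcal U_{a,b}$ for $a,b\le i$. It has the required size and satisfies (b). Given $\zeta$ and $b$, there is an $a$ such that $\mathcal U_{a,b}$ contains every $\zeta'\in\mathcal H$ with $\|\nu_{\zeta'}-\nu_\zeta\|_*\le2^{-b}$. For these $\zeta'$ and all $i\ge\max(a,b)$, we get $2^i\,\mathrm{dist}(\zeta',\mathcal N_i)\le2^{-b}$. This proves (c). ∎

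### S.2 The rank scale

Let $\Psi_j$ be the law of $W_j$. Apply Bernstein's inequality to the intervals whose endpoints lie on a grid of $\Psi_j$-mesh $N^{-2}$. With probability at least $1-1/N$, every interval of mass $p$ then has pooled pilot frequency within $C\{(p\log N/n_0)^{1/2}+\log N/n_0\}$ of $p$. Hence the event
$$
\Omega=\{|k\Psi_j(\text{cell})-1|\le N^{-1/50}\text{ for all cells and all }j\}
$$
has probability at least $1-1/N$. In Sections S.2–S.5 we condition on a pilot sample in $\Omega$.

Reweight $\Psi_j$ so that every cell has mass $1/k$. Let $U_j$ be the resulting distribution function, and let $\zeta_j$ be the quantile function of $\xi_j$ under the reweighted law. Then:

- $\xi_j(W_j)=\zeta_j\{U_j(W_j)\}$ almost surely, and $U_j(W_j)$ has a density bounded by 2;
- $U_j(W_j)$ and $u_j(W_j)$ lie in the same interval $[(l-1)/k,l/k]$;
- $\|\zeta_j\|_2^2\le2$, and $\nu_{\zeta_j}$ is within $4N^{-1/50}$ of the law of $\xi_j(W_j)$ in $\|\cdot\|_*$.

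Write $\rho(A,B)=\mu(A\triangle B)$.

**Lemma 2.** *Let $h_j,\tilde h_j$ be nondecreasing with $L_2$ norms at most 4, and let $|h_j-\zeta_j|\le\epsilon$. Suppose that either $\epsilon=0$ or all $h_j,\tilde h_j$ take values in $\epsilon\mathbb Z$. Then, for every $s$,*
$$
\rho\Big(\Big\{\sum_jh_j(U_j)>s\Big\},\Big\{\sum_j\tilde h_j(u_j)>s\Big\}\Big)\le C\sum_j\|h_j-\tilde h_j\|_1+CN^{-3/5}.
$$

*Proof.* Put $D_j=|h_j(U_j)-\tilde h_j(u_j)|$, a function of $W_j$ alone. On the symmetric difference, the largest $D_j$ is positive, and hence at least $\epsilon$. For that $j$ we have $|S-s|\le d\epsilon+dD_j\le2dD_j$. Condition 2 therefore bounds the left side by $C\sum_jE\min(1,D_j)$.

Next, $E|h_j(U_j)-\tilde h_j(U_j)|\le2\|h_j-\tilde h_j\|_1$. For $y>0$, the oscillations of $\tilde h_j$ over the grid intervals on which $|\tilde h_j|\le y$ sum to at most $2y$. There are at most $2+Ck/y^2$ other grid intervals. Taking $y=k^{1/3}$ gives
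$$E\min\{1,|\tilde h_j(U_j)-\tilde h_j(u_j)|\}\le Ck^{-2/3}\le CN^{-3/5}.\qquad∎$$

### S.3 An oracle inequality

The argument combines pairwise relative bounds, as in Catoni (2007), with chaining, as in Audibert and Bousquet (2007). It controls the regret and the in-sample noise together.

Let $\bar c_i$ be $c_i$ with $\rho$ in place of $\hat\rho$. Both satisfy the triangle inequality and increase with $i$. Since the sets $A_t$ are nested, they have a $4^{-i}$-net $\mathcal L_i\subset\{A_t\}$ under $\rho$ with at most $2\cdot4^i+1$ members.

For fixed $A$ and $B$, Bernstein's inequality gives, with probability at least $1-8e^{-x}$,
$$
\|Z(A)-Z(B)\|+|\hat\rho(A,B)-\rho(A,B)|\le C[\{\rho(A,B)x/N\}^{1/2}+x/N],
$$
where $C$ depends only on $\lambda$. This implies $|\hat\rho^{1/2}-\rho^{1/2}|\le C(x/N)^{1/2}$. Take $x$ to be a large multiple of $d2^i$ and apply a union bound. For $\kappa$ large enough, the event $E_r$ that
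$$
\|Z(A)-Z(B)\|\le c_i(A,B),\qquad\tfrac12\bar c_i(A,B)\le c_i(A,B)\le2\bar c_i(A,B) \tag{6}
$$
for all $i\ge r$ and all $A,B\in\mathcal D_i\cup\mathcal L_i$ has probability at least $1-C\exp(-2^r)$.

Put $\omega_t(\sigma)=\mu(|\theta-t|<\sigma)$. The definition of $R_t$ gives
$$
\rho(A,A_t)\le\omega_t(\sigma)+R_t(A)/\sigma. \tag{7}
$$

**Lemma 3.** *On $E_r$, for all $t$, all $\sigma\in(0,1]$ and all chains $\mathbf B$,*
$$
R_t(\hat A_t)+\|Z(\hat A_t)-Z(B_r)\|\le C\big[R_t(B_T)+\gamma_r(\mathbf B)+\{a_r\omega_t(\sigma)\}^{1/2}+a_r/\sigma\big].
$$

*Proof.* Define $\Phi_r(\mathbf B)=V(t)-M_r(\mathbf B)+Z_t(B_r)$. Summing (6) along the chain gives $|Z_t(B_T)-Z_t(B_r)|\le\gamma_r(\mathbf B)$. Hence
$$
R_t(B_T)+13\gamma_r(\mathbf B)\le\Phi_r(\mathbf B)\le R_t(B_T)+15\gamma_r(\mathbf B). \tag{8}
$$

*Stage $r$.* Write $D=c_r(A_r^r,B_r)$ and $\Delta=\{a_r\omega_t(\sigma)\}^{1/2}+a_r/\sigma$. The definition of $\mathbf A^r$ and the triangle inequality give $M_r(\mathbf A^r)\ge M_r(\mathbf B)-2D$. Therefore
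$$\Phi_r(\mathbf A^r)\le\Phi_r(\mathbf B)+3D.$$
By (6) and the triangle inequality,
$$D\le2\bar c_r(A_T^r,B_T)+4\gamma_r(\mathbf A^r)+4\gamma_r(\mathbf B).$$
By (7) and the arithmetic–geometric mean inequality,
$$\bar c_r(A_T^r,B_T)\le\tfrac2{13}\{R_t(A_T^r)+R_t(B_T)\}+C\Delta.$$
Together with (8), the last two bounds give $D\le\frac4{13}\{\Phi_r(\mathbf A^r)+\Phi_r(\mathbf B)\}+C\Delta$. Since $12/13<1$, we conclude that
$$
\Phi_r(\mathbf A^r)+D\le C\{\Phi_r(\mathbf B)+\Delta\}. \tag{9}
$$

*Later stages.* For $i>r$, the chain $\mathbf A^{i-1}$ is a candidate at stage $i$. Hence
$$
\begin{aligned}
M_i(\mathbf A^i)-M_{i-1}(\mathbf A^{i-1})&\ge14c_i(A^{i-1}_{i-1},A^{i-1}_i)+2c_i(A^{i-1}_i,A^i_i)\\
&\ge2\|Z(A^i_i)-Z(A^{i-1}_{i-1})\|.
\end{aligned}
$$
Sum over $i$ and use $\Phi_T(\mathbf A^T)=R_t(\hat A_t)$. This yields
$$R_t(\hat A_t)+\|Z(\hat A_t)-Z(A^r_r)\|\le\Phi_r(\mathbf A^r).$$
Since $\|Z(A_r^r)-Z(B_r)\|\le D$, the lemma follows from (8) and (9). ∎

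### S.4 Proof of Theorem 1

*Step 1: choice of scales.* Fix $t$ and $0<\eta\le\sqrt N$. Let $\sigma$ be the largest number in $(0,1]$ with $\sigma\omega_t(\sigma)\le\eta N^{-1/2}$. It exists because $\omega_t$ is left-continuous. Put $w=\eta N^{-1/2}/\sigma$. Then
$$
\omega_t(\sigma)\le w\le\mu(|\theta-t|\le\sigma)\le2. \tag{10}
$$
Let $\epsilon=2^{-b}$ be the largest power of two not exceeding $w/\{4L(d+1)\}$. Put
$$
r=\lfloor\log_2(\eta^2/w)\rfloor,\qquad q=\lfloor\log_2(\eta\sqrt N)\rfloor .
$$
These quantities are nonrandom, with $r\le q\le T$ and $2^r\epsilon\asymp\eta^2$. We assume for now that $r\ge1$ and $b\le2r$, and verify this in Steps 5 and 6.

*Step 2: a point-score rule with small regret.* Let $\tilde\zeta_j\in\mathcal N_r$ be nearest to $\zeta_j$. For $\tau_j\in\{l2^{-r}:0\le l<2^r\}$, put
$$
h_j=\epsilon\lfloor\zeta_j/\epsilon+\tau_j\rfloor,\qquad\tilde h_j=\epsilon\lfloor\tilde\zeta_j/\epsilon+\tau_j\rfloor .
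$$
Average over $\tau_j$ and use Hermite's identity $\sum_{l=0}^{M-1}\lfloor x+l/M\rfloor=\lfloor Mx\rfloor$. This shows that $\tau_j$ can be chosen with
$$
\|h_j-\tilde h_j\|_1\le\mathrm{dist}(\zeta_j,\mathcal N_r)+\epsilon2^{-r}. \tag{11}
$$
Also $|h_j-\zeta_j|\le\epsilon$ and $h_j\in\mathcal H_\epsilon$.

Let $s_t=\inf\{s:\vartheta(s)>t\}$. If $s_t$ is infinite, then $A_t\in\mathcal D_0$. In that case we put $A^*=A_t$, and the approximation bounds below are trivial.

Otherwise, consider the interval $J=\{s:|\vartheta(s)-t|\le\sigma\}$. By (10) and Condition 2, its length is at least $w/(2L)\ge2(d+1)\epsilon$. By monotonicity, its closure contains $s_t$. Choose a closed interval $J'\subset\bar J$ of length $2(d+1)\epsilon$ that contains $s_t$, and an integer $v$ with $v\epsilon$ within $\epsilon$ of its midpoint. Put
$$A^*=\Big\{\sum_jh_j(U_j)>v\epsilon\Big\}.$$
Since $|\sum_jh_j(U_j)-S|\le d\epsilon$, the sets $A^*$ and $A_t$ agree almost everywhere outside $\{S\in J'\}$. Thus
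$$
\rho(A^*,A_t)\le w,\qquad R_t(A^*)\le\sigma w=\eta N^{-1/2}. \tag{12}
$$

*Step 3: a chain approaching $A^*$.* For $i\le q$, let $B_i\in\mathcal D_i$ be nearest to $A^*$ under $\rho$. For $i>q$, put $B_i=B_q$.

Let $r\le i\le q$. If $|v|\le16^i$, Lemmas 1(a) and 2 give
$$\rho(B_i,A^*)\le C2^{-i}(2^i\epsilon)^{-1/3}+CN^{-3/5}.$$
If $|v|>16^i$, then $|v\epsilon|>4^i$. By Chebyshev's inequality, $A^*$ is then within $C16^{-i}$ of $\emptyset$ or $\mathbb R^d$, so the same bound holds.

Applying this argument at level $r$, with (11) in place of Lemma 1(a), also gives
$$
\rho(B_i,A^*)\le\rho(B_r,A^*)\le C\alpha2^{-r}+CN^{-3/5},
$$
where $\alpha=\max_j2^r\mathrm{dist}(\zeta_j,\mathcal N_r)+\epsilon+2^{-r}$. Consequently
$$
\Gamma:=\sum_{i=r}^q\{2^i\rho(B_i,A^*)\}^{1/2}\le C\sum_{l=0}^\infty\min\{\eta^{-2/3}2^{-l/3},\,2^l\alpha\}^{1/2}+C\eta^{1/2}N^{-1/20}. \tag{13}
$$

*Step 4: the basic bound.* On $E_r$, relations (6), (10) and (12) give
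$$
\gamma_r(\mathbf B)\le\frac{C(\Gamma+\eta)}{\sqrt N},\qquad R_t(B_T)\le\frac{\eta+2\Gamma^2/\eta}{\sqrt N},\qquad\{a_r\omega_t(\sigma)\}^{1/2}+\frac{a_r}\sigma\le\frac{C\eta}{\sqrt N}.
$$
Choose $A_t'\in\mathcal L_r$ with $\rho(A_t',A_t)\le4^{-r}$. Then $\rho(B_r,A_t')\le\Gamma^22^{-r}+w+4^{-r}$. By (6),
$$\sqrt N\|Z(B_r)-Z(A_t')\|\le C(\Gamma+\eta+2^{-r/2}).$$
Lemma 3 now yields
$$
\sqrt N\{R_t(\hat A_t)+\|Z(\hat A_t)-Z(A_t')\|\}\le C(\eta+\Gamma^2/\eta+2^{-r/2}). \tag{14}
$$

*Step 5: part (a).* Let $\eta_0\le\eta\le\sqrt N$, where $\eta_0$ is a large constant. Then $2^r\ge\eta^2/4$ and $2^r\epsilon\ge1$ for every $t$, so $r\ge1$ and $b\le r$. By (13), $\Gamma\le C\eta^{1/2}$.

Thus (14) is at most $C\eta$, simultaneously in $t$, with conditional probability at least $1-Ce^{-\eta^2/4}$. Moreover, $\|Z(A_t')\|\le\sup_s\|Z(A_s)\|$, and this supremum has expectation at most $CN^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. The quantity in (a) is bounded by 3, and $P(\Omega^c)\le1/N$. Integrating over $\eta$ proves (a).

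*Step 6: part (b).* Fix $\eta\in(0,1)$. If $\sigma\ge N^{-1/4}$, then $w\le N^{-1/4}$. Otherwise $w\le\mu(|\theta-t|\le N^{-1/4})$. Hence $\sup_tw\to0$ by Condition 4.

It follows that $\inf_tr\to\infty$. Since $b-r$ is bounded, eventually $r\ge1$ and $b\le2r$ for all $t$. By Lemma 1(c) and Section S.2, $\alpha\to0$ uniformly in $t$ and over pilot samples in $\Omega$. Dominated convergence in (13) then gives $\sup_t\Gamma\to0$.

With probability tending to one, (14) is therefore at most $C\eta+o(1)$ for all $t$. The univariate empirical processes of $\theta(X_i)$ and $\theta(Y_i)$ are asymptotically equicontinuous, so $\sup_t\|Z(A_t')-Z(A_t)\|=o_p(N^{-1/2})$. Letting $\eta\downarrow0$ proves (b). ∎

### S.5 Proof of Theorem 2

The function $\theta$ is within $1/M$ of $M^{-1}\sum_{l=1}^MI(x\in A_{l/M})$. Each $A_{l/M}$ is, almost everywhere, of the form $\{S>s\}$. Replacing $s$ by a suitable allowed value $v_l$ changes this set by mass at most $C4^{-i}$, by Condition 2 or Chebyshev's inequality. Lemma 2 with $\epsilon=0$ then gives
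$$
\min_{h\in\mathcal G_i}\int(h-\theta)^2d\mu\le C\{2^{-4i/3}+\max_j\mathrm{dist}(\zeta_j,\mathcal N_i)+N^{-3/5}\}. \tag{15}
$$

The empirical squared loss of $h$ minus that of $\theta$ has mean $Q(h)=\int(h-\theta)^2d\mu$ and variance at most $CQ(h)/N$. By Bernstein's inequality, with probability at least $1-Ce^{-x}$ it differs from $Q(h)$ by at most $Q(h)/2+a_i+Cx/N$, for all $i$ and all $h\in\mathcal G_i$. On this event,
$$Q(\hat\theta)\le3Q(h)+4a_i+Cx/N.$$
Integrate over $x$ and take $2^i\asymp\eta\sqrt N$ in (15). The first claim follows from Lemma 1(b) with $\eta=1$. The second follows from Lemma 1(c), on letting $N\to\infty$ and then $\eta\downarrow0$.

The loss of AUC is at most the $\mu\times\mu$ integral of $|\theta(x)-\theta(y)|$ over the pairs that $\hat\theta$ ties or misorders. For such a pair,
$$|\theta(x)-\theta(y)|\le2\max\{|\hat\theta-\theta|(x),|\hat\theta-\theta|(y)\}.$$
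When $\theta$ has a bounded density, the integral is therefore at most a constant times $Q(\hat\theta)$. This is a standard comparison; see Clémençon and Robbiano (2011). ∎

### S.6 Proof of Theorem 3

Let $\pi$ be the image of $\mu$ under $\theta$. It has mass 2 and $\int t\,d\pi(t)=1$, and $V'(t+)=-\pi(t,1]$. Therefore
$$
\mathrm{AUC}_0=\frac12+\frac14\iint|s-t|\,d\pi(s)\,d\pi(t)=\frac32-\frac12\int_0^1V'(t)^2dt .
$$
The curve $\widehat{\mathrm{ROC}}$ is itself an optimal ROC curve, namely that of the law with distribution function $\widehat{\mathrm{ROC}}$ against the uniform law. So the same identities hold for $\hat V$, with a measure $\hat\pi$ of mass 2. Since $\hat V-V$ vanishes at 0 and 1, integration by parts gives
$$
\widehat{\mathrm{AUC}}-\mathrm{AUC}_0=\frac12\int(\hat V-V)\,d(\hat\pi+\pi). \tag{16}
$$

*(a)* The value $\hat V(t)$ is the maximum of $\hat V_t(A)$ over $A\in\{\hat A_s:0\le s\le1\}\cup\mathcal D_0$. Hence $\|\hat V-V\|_\infty\le\sup_t\{R_t(\hat A_t)+\|Z(\hat A_t)\|\}$. Apply Theorem 1(a) and (16).

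*(b)* Taking $A=\hat A_t$ and using Theorem 1(b) gives the lower bound in the expansion.

For the upper bound, let $A$ attain the maximum that defines $\hat V(t)$. By Theorem 1(b), (7) and Condition 4, there is an $s$ with
$$\rho(A,A_s)=o_p(1),\qquad\|Z(A)-Z(A_s)\|=o_p(N^{-1/2}).$$
For $A\in\mathcal D_0$ we may take $s\in\{0,1\}$. Part (a) and Theorem 1(a) give $R_t(A)=O_p(N^{-1/2})$, so $\rho(A,A_t)=o_p(1)$ by (7). All these bounds are uniform in $t$. Equicontinuity now gives
$$\hat V(t)\le V(t)+Z_t(A)=V(t)+Z_t(A_t)+o_p(N^{-1/2}).$$

*(c)* Define $t=t(s)$ by $t/(1-t)=\mathrm{ROC}_0'(s)$. Define $\hat t$ in the same way from a supporting slope of $\widehat{\mathrm{ROC}}$ at $s$. By (4),
$$
\frac{(\hat V-V)(\hat t)}{1-\hat t}\le\widehat{\mathrm{ROC}}(s)-\mathrm{ROC}_0(s)\le\frac{(\hat V-V)(t)}{1-t}.
$$
By (5), the concave functions $\widehat{\mathrm{ROC}}$ converge in probability to $\mathrm{ROC}_0$ on $(0,1)$. Their supporting slopes therefore converge uniformly on $[s_1,s_2]$, where $t(s)$ is bounded away from 1.

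By (b), both sides of the display equal $Z_t(A_t)/(1-t)+o_p(N^{-1/2})$. Under Condition 4 the maximizer of $V_t$ is almost everywhere unique, even among randomized rules. Thus $G(A_t)=s$ and $F(A_t)=\mathrm{ROC}_0(s)$. Donsker's theorem and $n_0=o(N)$ give the stated limit.

*(d)* Since $\hat V\to V$, the measures $\hat\pi$ converge weakly to $\pi$ in probability. By (b), $\sqrt N(\hat V-V)$ is asymptotically tight with a continuous limit. So (16) gives
$$\widehat{\mathrm{AUC}}-\mathrm{AUC}_0=\int Z_t(A_t)\,d\pi(t)+o_p(N^{-1/2}).$$
Let $F_\theta$ and $G_\theta$ be the distribution functions of $\theta(X_1)$ and $\theta(Y_1)$. Then $dF_\theta=t\,d\pi$ and $dG_\theta=(1-t)\,d\pi$, so the integral equals
$$\int G_\theta(\theta)\,d(F_n-F)-\int F_\theta(\theta)\,d(G_m-G).$$
The variable $1-G_\theta\{\theta(X_1)\}$ has distribution function $\mathrm{ROC}_0$, and $1-F_\theta\{\theta(Y_1)\}$ is distributed as $\mathrm{ROC}_0(U)$. The central limit theorem gives (d).

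*(e)* Take Lipschitz functions $a,b$ with $\int a(\theta)\,dF=\int b(\theta)\,dG=0$. Put
$$dF_\varepsilon=\{1+\varepsilon a(\theta)\}dF,\qquad dG_\varepsilon=\{1+\varepsilon b(\theta)\}dG.$$
The new log density ratio is $\mathrm{logit}\,\theta+\log\{1+\varepsilon a(\theta)\}-\log\{1+\varepsilon b(\theta)\}$. For small $\varepsilon$ it increases in $\theta$, because the logit has slope at least 4. The path therefore stays in model (3) with the same $S$.

The optimal rules along the path have regret $O(\varepsilon)$ under $(F,G)$, so by (7) they approach $A_t$ uniformly in $t$. Hence $V(t)$ has derivative
$$(1-t)\int_{A_t}a(\theta)\,dF-t\int_{A_t}b(\theta)\,dG$$
at $\varepsilon=0$, uniformly in $t$. The inequalities in (c) and identity (16), applied to this path, give the derivatives of $\mathrm{ROC}_0(s)$ and $\mathrm{AUC}_0$.

Thus the influence functions found in (b)–(d) are gradients of the corresponding functionals. They are square-integrable functions of $\theta$, so they lie in the closure of the scores above and are the canonical gradients. By the convolution theorem (van der Vaart, 1998, Section 25.3), no regular estimator has a smaller asymptotic variance. ∎

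### S.7 Proof of Theorem 4

*(a)* It suffices to take $d=2$, since further markers can be independent noise. Split $(0,1)$ into intervals $J_l$ of length $h$. For $z\in\{0,1\}^{1/h}$, put
$$
\xi_1(u)=u+\frac12\sum_lz_l\inf_{y\notin J_l}|u-y|,\qquad\xi_2(u)=u,\qquad\vartheta(s)=\frac12+\frac{\mathrm{sign}(s)+\tanh s}8 .
$$
On $(0,1)\times\mathbb R$, let $f=\vartheta(S)e^{-|S|}$ and $g=\{1-\vartheta(S)\}e^{-|S|}$.

Under $\Psi$, the score $S$ has the Laplace law and is independent of $W_1$. So the ROC curve does not depend on $z$, and Condition 4 holds. The variable $\xi_1(W_1)$ has a density bounded by 2 on $(0,1)$. Hence the density of $S$ given $W_2$ is at most $2e$. Also $EW_2^2\le3$. After halving $S$, all these pairs belong to $\mathcal M(11)$.

Changing one $z_l$ shifts densities of bounded variation by at most $h/4$ on a strip of width $h$. The total variation distance between the two laws of the data is thus at most $CNh^2$. The region between the two boundaries $\{S=0\}$ has area $h^2/8$. On this region, $\theta-1/2$ has opposite signs under the two laws and absolute value at least $1/8$, while $f+g\ge c$.

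Choose $h\asymp N^{-1/2}$ with $CNh^2\le1/2$. Assouad's lemma bounds both risks below by $ch^{-1}h^2\asymp N^{-1/2}$.

*(b)* Let $k=\lceil KN^{1/4}\rceil$ for a constant $K$, and consider the triangles
$$\Delta_l=\{(l-1)/k<x_1\le l/k,\ 1-l/k<x_2\le1-x_1\}.$$
Adding any collection of them to $A_{1/2}$ gives a rule $\{\xi_1(x_1)+x_2>1\}$. Here $\xi_1$ equals $l/k$ on the chosen intervals and is the identity elsewhere, so it is nondecreasing. Hence
$$\sup_A\hat V_{1/2}(A)\ge\hat V_{1/2}(A_{1/2})+\sum_{l=1}^k\{\hat V_{1/2}(\Delta_l)\}_+ .$$
Each $\hat V_{1/2}(\Delta_l)$ has mean $O(k^{-3})$ and standard deviation of order $k^{-1}N^{-1/2}$. It is asymptotically normal because $N/k^2\to\infty$. The expected sum is therefore at least $cN^{-1/2}-Ck^{-2}$. Taking $K$ large proves (b).

*(c)* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Take an odd $k\asymp N^{1/d+\varepsilon}$, and split $[0,1]^d$ into cubes indexed by $\{1,\ldots,k\}^d$. Call a cube *central* if its indices sum to $d(k+1)/2$. The number of central cubes is of order $k^{d-1}$.

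Put $\theta=1/4$ on cubes with a smaller index sum and $\theta=3/4$ on cubes with a larger one. On a central cube $Q$, put $\theta=1/2-\tau_Q$ on the lower half in $x_1$ and $\theta=1/2+\tau_Q$ on the upper half, where $\tau_Q\in[0,1/4]$. Then $\theta$ is coordinatewise nondecreasing, $f=2\theta$ and $g=2-f$ are densities, and
$$V(5/8)=\text{constant}+k^{-d}\sum_Q(\tau_Q-1/8)_+ .$$

Choose an integer $p$ with $k^{d-1}(Nk^{-d})^p\to0$. The function $(\tau-1/8)_+$ is not a polynomial on $[0,1/4]$. By the Hahn–Banach and Riesz theorems, there are two laws on this interval that share their first $p$ moments but give this function different means. Draw the $\tau_Q$ independently from one law or the other.

With probability tending to one, no central cube contains $p$ observations. On that event the likelihood is a polynomial of degree less than $p$ in each $\tau_Q$, so the two mixture densities coincide. Their total variation distance thus tends to zero.

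Under the two priors, the means of $V(5/8)$ differ by at least $c_\varepsilon/k$, while its standard deviation is $O(k^{-(d+1)/2})=o(1/k)$. Any estimator therefore has an error of order at least $1/k$, with probability bounded away from zero, under one of the priors. ∎
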